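# Exactly Learned Augmented Naive Bayes Can Reverse the Bayes Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

An augmented naive Bayes classifier (ANB) that exactly maximizes the marginal likelihood is known to recover the true class posterior when the number of features is fixed and the sample size grows. However, that guarantee does not say which classifier is learned when many features share a hidden cause. This paper determines that classifier for $n$ binary measurements of a hidden variable $T$, at sample sizes from $n^3$ to $2^{n^{1/\kappa}}$ for a constant $\kappa$. Let $w_c$ be the density of $T$ in class $c$. The exactly learned ANB asymptotically ignores the class prior and the size of $w_c(T)$. It selects the class that minimizes $u_c''(T)/u_c(T)$, where $u_c(t)=\sqrt{t(1-t)w_c(t)}$. Consequently, for every $\eta>0$ there is a distribution on which its error exceeds $1-\eta$, while naive Bayes and the exactly learned general Bayesian network have error below $\eta$. This distribution meets all the assumptions of the known guarantee. The learned ANB becomes asymptotically optimal if all but logarithmically many features are marginalized out.

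## 1. Introduction

Naive Bayes often classifies well even when its independence assumption is false (Domingos and Pazzani, 1997). A general Bayesian network (GBN) can represent the missing dependences. However, Friedman et al. (1997) observed that a good fit to the joint distribution need not give a good classifier. They introduced the augmented naive Bayes classifier (ANB), in which the class is a parent of every feature and further edges among features are permitted.

Sugahara and Ueno (2021) proposed learning the ANB by exact maximization of the BDeu marginal likelihood. Under assumptions on the true structure, they proved that the result is asymptotically classification-equivalent to the true network. They also proposed a feature selection step that deliberately keeps extra features rather than risk missing one. Later work treated larger networks (Sugahara et al., 2022) and obtained the true posterior asymptotically with the fewest class variable parameters (Sugahara et al., 2026).

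These guarantees keep the number $n$ of features fixed and let the sample size $N$ grow until the learned structure is correct. If the features are repeated measurements of one hidden quantity, a correct structure must join every pair of them. A sample of size $N$ supports only about $\log_2N$ parents per feature. We therefore ask **which classifier the exactly learned ANB is when the sample is large but the correct structure is out of reach.**

Suppose that the features are independent Bernoulli($T$) variables given a hidden $T$, whose density in class $c$ is $w_c$. Put

$$
v(t)=t(1-t),\qquad U_c=2v\,\frac{(\sqrt{v\,w_c})''}{\sqrt{v\,w_c}}. \tag{1}
$$

We prove that the learned posterior $\hat P$ satisfies

$$
\log\frac{\hat P(c\mid X_1,\dots,X_n)}{\hat P(c'\mid X_1,\dots,X_n)}
=\frac{n}{(\log_2N)^2}\,\bigl(U_{c'}(T)-U_c(T)+o_P(1)\bigr).
$$

The Bayes classifier compares the values of the class densities, whereas the ANB compares their curvatures. The two rules can disagree with probability arbitrarily close to one, even where both naive Bayes and the exactly learned GBN are optimal.

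High-dimensional ANBs were studied by Pavlenko and von Rosen (2002) for features partitioned into independent blocks. Bickel and Levina (2004) and Fan and Fan (2008) showed that accumulated estimation error can reduce a generative classifier to random guessing. The effect found here is a systematic bias. It occurs for $N\gg n$ and can be much worse than guessing.

The function $U_c$ is known in another setting. It is the prior-dependent second-order term in the risk of Bayesian prediction (Komaki, 1996, 2006; Hartigan, 1998). Our contribution is to prove that it governs the decisions of the exactly learned ANB. The main difficulty is the learned graph. All parent sets of one size have the same expected score, so sampling fluctuations choose among them. If many features chose the same parent, that parent would change the limit. We show that the exact maximizer has no such hubs.

## 2. Background

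This section fixes the notation and recalls the results that we use. Logarithms are natural unless a base is shown.

### 2.1 Bayesian Network

Let $X_0\in\{0,\dots,r-1\}$ be the class and $X_1,\dots,X_n$ binary features. The training data are $N$ independent instances.

A *family* $(i,S)$ consists of a feature $X_i$ with parents $X_0$ and $X_S$, where $S\subseteq\{1,\dots,n\}\setminus\{i\}$. We write $s=|S|$. The $q=r2^s$ parent configurations are called *cells*. In a cell, $B_z$ counts the instances with $X_i=z$, and $B=B_0+B_1$.

Fix an equivalent sample size $N'>0$ and put $\alpha=N'/(2q)$. The local BDeu score (Buntine, 1991; Heckerman et al., 1995) and the expected a posteriori (EAP) estimate are

$$
Score(i,S)=\sum_{\text{cells}}\log\frac{\Gamma(2\alpha)\Gamma(\alpha+B_0)\Gamma(\alpha+B_1)}{\Gamma(\alpha)^2\,\Gamma(2\alpha+B)},
\qquad
\hat\theta(z\mid\text{cell})=\frac{\alpha+B_z}{2\alpha+B}. \tag{2}
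$$

The quantity $\exp Score(i,S)$ is the product, over instances, of the EAP predictions computed from the preceding instances. For every $\alpha>0$, it is therefore a probability mass function for the column of $X_i$, given the parent columns.

### 2.2 Bayesian Network Classifiers

The *exact ANB* chooses acyclic parent sets $S_1,\dots,S_n$ that maximize $\sum_i Score(i,S_i)$, with ties broken arbitrarily. The *exact GBN* maximizes BDeu over all acyclic graphs on $X_0,\dots,X_n$, with ties broken uniformly at random. Naive Bayes takes every $S_i$ empty. All three use EAP parameters and predict the class with the largest fitted posterior.

Theorem 3 of Sugahara and Ueno (2021) assumes the following.

- (S1) The d-separations of some graph $G^*$ are exactly the conditional independences of the distribution.
- (S2) Every feature belongs to the Markov blanket of $X_0$ in $G^*$.
- (S3) Every member of that blanket is adjacent to $X_0$.

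It concludes that, for fixed $n$ and $N\to\infty$, the exact ANB is classification-equivalent to $G^*$. Their feature selection step removes $X_i$ when the BDeu Bayes factor in favor of marginal independence of $X_0$ and $X_i$ exceeds a fixed positive threshold.

### 2.3 Probabilistic Tools

We use the Chernoff, Hoeffding, McDiarmid, Efron–Stein and Berry–Esseen inequalities in their standard forms. We also use two forms of Bernstein's inequality (Boucheron et al., 2013; Vershynin, 2018).

- (B1) Let $Z$ be a sum of independent centered variables bounded in absolute value by $b$, or the centered sum over a Poisson process of a function bounded by $b$. Then $P(|Z|>x)\le2\exp\{-x^2/(2\operatorname{Var}Z+2bx/3)\}$.
- (B2) Let $Z_1,\dots,Z_q$ be independent with $P(|Z_j|>x)\le Ce^{-x/C}$ for all $x>0$. Then $P(|\sum_j(Z_j-EZ_j)|>x)\le2\exp\{-\gamma\min(x^2/q,x)\}$, where $\gamma>0$ depends only on $C$.

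In the *Poisson model*, the number of instances is Poisson with mean $N$. The counts $B_z$ of a family are then independent Poisson variables. A Poisson($N$) variable equals $N$ with probability at least $1/(e\sqrt N)$. Hence an upper bound on a probability in the Poisson model transfers to sample size $N$ at the cost of a factor $e\sqrt N$.

## 3. Features with a Hidden Common Cause

**Assumption 1.** The class has probabilities $\pi_c>0$. Given $X_0=c$, a hidden variable $T\in(0,1)$ has density

$$
w_c(t)=t^{a_c-1}(1-t)^{b_c-1}e^{\psi_c(t)},\qquad a_c,b_c>1,\quad\psi_c\in C^\infty[0,1]. \tag{3}
$$

Given $(X_0,T)$, the features are independent Bernoulli($T$) variables. Neither $\pi_c$ nor $w_c$ depends on $n$ or $N$.

**Assumption 2.** $N\to\infty$ and $\sigma^\kappa\le n\le N^{1/3}$, where $\sigma=\log_2N$. The constant $\kappa$ depends only on the model and $N'$, and is fixed after Lemma 5.

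Throughout, $C$ and $\gamma$ denote positive constants that depend on the model and $N'$ and may change between occurrences. The symbol $\asymp$ means equality up to such factors, and "w.h.p." means with probability tending to one. The operator $E_t$ averages over a test instance with independent Bernoulli($t$) features, with the training data held fixed. In statements about a fixed $t$, constants may also depend on $t$.

For a family with $s$ feature parents, $k$ of which equal one, write

$$
\mu(k)=\mu_{c,s}(k)=P(X_i=1\mid X_0=c,X_S),
$$

$$
\Delta_1(k)=\log\frac{\mu(k+1)}{\mu(k)},\qquad
\Delta_0(k)=\log\frac{1-\mu(k+1)}{1-\mu(k)}.
$$

Let $H_s$ be the conditional entropy of $X_i$ given $(X_0,X_S)$.

**Lemma 1.** Under Assumption 1, the following statements hold.

(a) $\mu(k)\asymp\frac{k+1}{s+1}$ and $1-\mu(k)\asymp\frac{s-k+1}{s+1}$. For $s\ge1$ and $x=k/s$,
$$\mu(k)=x+m_c(x)/s+O(s^{-2})$$
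uniformly in $k$, where $m_c=(vw_c)'/w_c$ is smooth on $[0,1]$.

(b) $H_s-H_{s+1}\asymp(s+1)^{-2}$.

(c) Every configuration of the class and $s$ features has probability at least $\gamma2^{-s}/\sqrt{s+1}$.

(d) Let $k\sim\mathrm{Bin}(s-1,t)$ and $X\sim\mathrm{Bernoulli}(t)$ be independent. For large $s$, uniformly in $t$,
$$E\Bigl(s\Delta_X(k)-\frac{X-t}{v(t)}\Bigr)^2\le\frac{C}{s\,v(t)^2}.$$

**Proof.** We omit the index $c$.

(a) The number $\mu(k)$ is the posterior mean of $T$. The posterior density is within constant factors of the Beta$(k+a,s-k+b)$ density. This gives the first two claims. It also shows that the posterior variance satisfies $V\asymp\mu(1-\mu)/(s+1)$.

Integrating the derivative of $t^{k+a}(1-t)^{s-k+b}e^{\psi(t)}$ over $[0,1]$ gives
$$(s+a+b)\mu(k)=k+a+E[(v\psi')(T)\mid c,X_S].$$
In particular, $\mu(k)=x+O(1/s)$. By Taylor's theorem, the last expectation is then $(v\psi')(x)+O(1/s)$. The expansion follows because $m(x)=a-(a+b)x+(v\psi')(x)$.

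(b) Given a cell, two further features have mean $\mu$ and covariance $V$. Their mutual information is at least $8V^2$ by Pinsker's inequality. It is at most the corresponding $\chi^2$ divergence, $V^2/(\mu(1-\mu))^2$. Average over cells, and use $E[\mu(1-\mu)]\ge Ev(T)>0$.

(c) If $k\le s/2$ and $\frac12-\frac1{4\sqrt{s+1}}\le t\le\frac12$, then $t^k(1-t)^{s-k}\ge v(t)^{s/2}\ge\gamma2^{-s}$. Integrate over this interval. The case $k>s/2$ is symmetric.

(d) By (a), $\mu(k+1)-\mu(k)=1/s+O(s^{-2})$, and $s\mu(k)$ is both $k+1+O(1)$ and $\asymp k+1$. Hence
$$\Delta_1(k)=\frac1{k+1}+O\bigl((k+1)^{-2}\bigr),\qquad
\Delta_1(k)^2=\frac1{(k+1)(k+2)}+O\bigl((k+1)^{-3}\bigr).$$
The binomial distribution satisfies
$$E\frac{st}{k+1}=1-(1-t)^s,\qquad E\frac1{(k+1)\cdots(k+h)}\le(st)^{-h}.$$
Thus $E[st\Delta_1]\ge1-C/(st)$ and $E(st\Delta_1)^2\le1+C/(st)$, so $E(st\Delta_1-1)^2\le C/(st)$. The event $X=1$ therefore contributes at most $C/(st^2)$. The event $X=0$ is symmetric. ∎

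The next lemma is the Bernoulli case of the risk expansion of Komaki (1996) and Hartigan (1998); see also Komaki (2006, Section 2). We include a direct proof.

**Lemma 2.** Let $F_{c,s}(t)=E_t\log P(X_i\mid X_0=c,X_S)$. For fixed $t\in(0,1)$,
$$F_{c,s}(t)-F_{c',s}(t)=\frac{U_{c'}(t)-U_c(t)}{s^2}+O(s^{-5/2}).$$

**Proof.** Put $f(x)=t\log x+(1-t)\log(1-x)$. Then $F_{c,s}(t)=Ef(\mu(k))$ with $k\sim\mathrm{Bin}(s,t)$. At the point $t$, we have $f'=0$, $f''=-1/v$ and $f'''=2v'/v^2$.

Let $x=k/s$. The event $|x-t|>v(t)/2$ has exponentially small probability, and $f(\mu)=O(\log s)$, so this event is negligible. Outside it, Lemma 1(a) gives
$$f(\mu)=f(x)+\frac{(f'm_c)(x)}s+\frac{(f''m_c^2)(x)}{2s^2}+O\Bigl(\frac{|x-t|}{s^2}+\frac1{s^3}\Bigr).$$
The first term does not depend on $c$. Write $p_c=m_c/v=(\log vw_c)'$. Up to $O(s^{-5/2})$, the mean of the second term is
$$\frac v{2s^2}(f'''m_c+2f''m_c')=-\frac{vp_c'}{s^2},$$
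and the mean of the third is $-vp_c^2/(2s^2)$. Finally, (1) can be rewritten as

$$
U_c=v\,(p_c'+p_c^2/2). \tag{4}
$$

This proves the lemma. ∎

## 4. Exact Learning ANB with Many Features

Lemma 2 gives the mean contribution of one feature to the log odds when the true parameters are used. To sum these contributions, we need the sizes of the learned parent sets, the errors of the estimates, and the overlaps between parent sets. Assumptions 1 and 2 hold throughout this section.

### 4.1 Number of Parents

Put $s_0=\lfloor\log_2(N/\sigma^3)\rfloor$.

**Lemma 3.** There is an integer constant $C_1$ such that, with $s_\pm=s_0\pm C_1$, the following hold w.h.p. for all families.

(a) If $s<s_-$, adding any feature to $S$ increases the score by at least $\gamma N/\sigma^2$.

(b) If $s>s_+$, every subset of $S$ of size $s_0$ has a higher score.

**Proof.** Let $LL(i,S)$ be the sum of $\log P(X_i\mid X_0,X_S)$ over the training instances. There are at most $n2^n$ families, and each summand is $O(\log n)$. By Hoeffding's inequality, w.h.p. all families satisfy $|LL+NH_s|\le N^{3/4}$. Since $Ee^{Score-LL}=1$, Markov's inequality gives $Score\le LL+2n$ for all families w.h.p.

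For $s\le\sigma$, we have $\gamma/N\le\alpha\le N'/2$. The factor of each cell in (2) is then at least $N^{-C}B_0!B_1!/B!$. The ratio $B_0!B_1!/B!$ is at least the likelihood of the cell under any Bernoulli parameter. Hence

$$
-C2^s\sigma-N^{3/4}\le Score(i,S)+NH_s\le2N^{3/4}\qquad(s\le\sigma). \tag{5}
$$

Together with Lemma 1(b), this proves (a) for large $C_1$.

For (b), let $s\ge s_0$. Let $K$ count the cells containing both values of $X_i$. Let $J$ count the cells that contain exactly one instance and have $k/s\in[1/4,1/3]$.

Let $Score'$ be the score computed with $\alpha'=N^{-1/2}$ in place of $\alpha$, and compare the sequential predictions. In an empty cell, they coincide. In a nonempty cell, the prediction with $\alpha$ is at most $1+2\alpha'$ times that with $\alpha'$. When the second value first appears in a cell, there is a further factor $\alpha/\alpha'\le N^{-1/3}$. Therefore
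$$Score\le Score'+2\sqrt N-\tfrac13K\log N.$$

Given the parent columns, $Ee^{(Score'-LL)/2}$ is a product over cells of Bhattacharyya coefficients, each at most one. A cell counted by $J$ compares Bernoulli($1/2$) with Bernoulli($\mu$), where $\mu\le0.4$. The product is thus at most $e^{-\gamma J}$. By Markov's inequality, w.h.p. all these families satisfy $Score'\le LL-\gamma J+4n$.

Replacing one instance changes $J$ and $K$ by at most two. By McDiarmid's inequality, w.h.p. both are within $N^{3/4}$ of their means for all families. We claim that

$$
EJ+\sigma EK\ge\gamma\min(\sigma2^s,N). \tag{6}
$$

For $s/4\le k\le3s/4$, let $\lambda(k)$ be the expected count of a cell of class $0$ with $k$ ones. Consecutive values have ratio $\mu_{0,s-1}(k)/(1-\mu_{0,s-1}(k))\asymp1$. Moreover, $\binom sk\lambda(k)\ge\gamma N/s$, because $w_0$ is bounded below on $[1/8,7/8]$. A cell in this range with $\lambda(k)\ge1$ contains both values with probability at least $\gamma$. We distinguish three cases.

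- **Case I: every $\lambda(k)\ge1$.** Then $EK\ge\gamma2^s$.
- **Case II: every $\lambda(k)<1$.** An instance of class $0$ with $k/s\in[1/4,1/3]$ is alone in its cell with probability at least $1/e$. Hence $EJ\ge\gamma N$.
- **Case III: neither holds.** Some $k$ has $1\le\lambda(k)\le C$. Then $\binom sk\le N$, which forces $s=O(\sigma)$. Also $\binom sk\ge\gamma N/s$, so $EK\ge\gamma N/\sigma$.

This proves (6). Now let $s=s_0+h$ with $h\ge1$, and let $S^\circ\subset S$ have size $s_0$. Combining the preceding bounds with (5) and Lemma 1(b), we obtain
$$Score(i,S)-Score(i,S^\circ)\le\frac N{\sigma^2}\bigl(C\min(h,\sigma)-\gamma\min(2^h,\sigma^2)\bigr).$$
For large $C_1$ and $N$, this is negative whenever $h>C_1$. ∎

Call a family *regular* if $s_-\le s\le s_+$. Lemma 3 determines the shape of an optimal ANB. In any topological order, the first $s_-$ features form a complete graph, and every later feature has a regular family. A regular family has

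$$
s\sim\sigma,\qquad q\asymp N/\sigma^3,\qquad\lambda_z:=EB_z\ge\gamma\sigma^{5/2}\ \text{ in every cell}, \tag{7}
$$

where the last bound follows from Lemma 1(c).

**Lemma 4.** Fix $t\in(0,1)$ and a class $c$. Let
$$\mathcal E=\log\frac{\hat\theta(X_i\mid c,X_S)}{P(X_i\mid c,X_S)}.$$
W.h.p., all regular families satisfy $|E_t\mathcal E|=O(\sigma^{-5/2})$ and $E_t|\mathcal E|=O(\sigma^{-5/4})$.

**Proof.** We work in the Poisson model. Let $Y$ be Poisson with mean $\lambda\in[\gamma\sigma^{5/2},2N]$, and let $a\in\{\alpha,2\alpha\}$. Then

$$
E\log\frac{a+Y}\lambda=O(1/\lambda),\qquad E\log^2\frac{a+Y}\lambda=O(1/\lambda). \tag{8}
$$

Indeed, Taylor's theorem applies on $\{Y\ge\lambda/2\}$. The complement has probability at most $e^{-\lambda/8}$, and the logarithm is $O(\sigma)$ there.

In a given cell, the value of $\mathcal E$ at $X_i=z$ is $\log\frac{\alpha+B_z}{\lambda_z}-\log\frac{2\alpha+B}{\lambda_0+\lambda_1}$. Its mean and second moment are $O(\sigma^{-5/2})$. Truncate it at $\pm3\log N$. This has no effect on a sample of size $N$, and it changes the mean by at most the second moment.

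Both $E_t\mathcal E$ and $E_t|\mathcal E|$ are now weighted averages over independent cells of terms of size $O(\sigma)$. Each weight is at most $\max(t,1-t)^s\le N^{-\gamma}$. By Hoeffding's inequality, a deviation of $\sigma^{-3}$ from the mean has probability at most $2\exp(-N^\gamma/(C\sigma^8))$. There are only $e^{O(\sigma^2)}$ regular families, so a union bound completes the proof. ∎

### 4.2 Choice of Parents

We next compare regular parent sets of the same size. The analysis uses the hidden values $T$ of the training instances, although the learner does not see them. For one instance, define
$$y_{ij}=\frac{(X_i-T)(X_j-T)}{v(T)+1/\sigma}\qquad(i\ne j).$$
For fixed $i$, these variables are centered, uncorrelated and bounded by $\sigma$. Their variance is at most one and tends to one.

Let $\rho_{i,S}$ be the variable
$$s\log P(X_i\mid X_0,X_S)-\sum_{j\in S}y_{ij}$$
minus its conditional mean given $(X_0,T,X_i)$. That conditional mean depends on $S$ only through $s$. With $\sum_D$ denoting summation over the training instances, put

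$$
g_{ij}=\frac1{\sqrt N}\sum_Dy_{ij},\qquad M(i,S)=\sum_{j\in S}g_{ij},\qquad R(i,S)=\frac1{\sqrt N}\sum_D\rho_{i,S},
$$

$$
W(i,S)=\frac s{\sqrt N}\bigl(Score(i,S)-LL(i,S)-\beta_s\bigr),
$$

where $\beta_s$ is the mean of $Score-LL$ in the Poisson model. Then

$$
\frac s{\sqrt N}\,Score(i,S)=A_{i,s}+M(i,S)+R(i,S)+W(i,S), \tag{9}
$$

where $A_{i,s}$ depends only on the data, $i$ and $s$. We call (9) the *normalized score*. Put $L=\log n$ and $\tau=\sqrt{2L}$.

**Lemma 5.** There is $\varepsilon\in(0,1/100)$, independent of $\kappa\ge2$, such that the following hold w.h.p. for all regular families.

(a) $|g_{ij}|\le3\sqrt L$ for all $j\neq i$, and $|R(i,S)|+|W(i,S)|\le C\sqrt{\sigma L}$.

(b) Suppose that $M(i,S)\ge(1-3\varepsilon)s\tau$. Then $|W(i,S)|\le\tau/10$. Moreover, $|R(i,S')-R(i,S)|\le\tau/10$ whenever $S'$ is obtained by exchanging one element of $S$ for a feature outside $S\cup\{i\}$.

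The proof is in Appendix A. A direct union bound would give only $O(\tau)$ in (b), which is the size of the gain from exchanging a parent. The proof obtains the small constant by using the rarity of sets with nearly maximal $M$.

We now fix $\kappa=20/\varepsilon$, so that $n^\varepsilon\ge\sigma^{20}$.

**Lemma 6.** W.h.p., every optimal ANB has a set of $O(\sigma n^{1-\varepsilon})$ *exceptional* features with the following properties. Every other feature has a regular family, and no feature is a parent of more than $n^{4/5}$ non-exceptional features.

**Proof.** Call $j$ *strong* for $i$ if $g_{ij}\ge(1-\varepsilon)\tau$, and *weak* for $i$ if $g_{ij}<\tau/2$. Let $Q=\{1,\dots,\lceil n^{1-\varepsilon}\rceil\}$.

*Counting strong and non-weak pairs.* Condition on the hidden values and the column of $X_i$. The variables $g_{ij}$, $j\ne i$, are then independent. Each is a sum of independent centered terms bounded by $\sigma/\sqrt N$. By Hoeffding's inequality, w.h.p. their conditional variance is $1+o(1)$ for all $i$.

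The Berry–Esseen error is $O(\sigma/\sqrt N)=o(1/n)$. Hence $j$ is strong with conditional probability $n^{-(1-\varepsilon)^2+o(1)}$, and is not weak with conditional probability $n^{-1/4+o(1)}$. The expected number of strong elements of $Q$ is $n^{\varepsilon(1-\varepsilon)+o(1)}\ge\sigma^{10}$. Chernoff's inequality and the symmetry $g_{ij}=g_{ji}$ give, w.h.p.:

- Every $i$ has at least $2s_+$ strong elements in $Q$.
- Every $j$ is weak for all but at most $n^{4/5}$ other features.

*Removing a weak parent.* Suppose that a regular set $S$ contains an element $j$ that is weak for $i$. We claim that some subset of $(S\cup Q)\setminus\{i\}$ of the same size has a normalized score larger by at least $\tau/10$.

- **Case I: $M(i,S)<(1-3\varepsilon)s\tau$.** Replace $S$ by $s$ strong elements of $Q$. By Lemma 5(a), the gain is at least $2\varepsilon s\tau-C\sqrt{\sigma L}\ge\tau/10$.
- **Case II: $M(i,S)\ge(1-3\varepsilon)s\tau$.** Exchange $j$ for a strong element of $Q\setminus S$. This increases $M$ by at least $(1/2-\varepsilon)\tau$, so Lemma 5(b) applies to both sets. The gain is at least $(1/2-\varepsilon-3/10)\tau\ge\tau/10$.

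*Preserving acyclicity.* Take a topological order of an optimal ANB, and let $I$ be its first $s_+$ features. Move $Q\setminus I$ to the positions immediately after $I$, and keep the relative order of all other features.

Give each moved feature a subset of $I$ of the same size as its former parent set. By Lemma 5(a), each such change loses at most $C\sigma\tau$ in normalized score.

Every feature outside $I\cup Q$ now follows its former parents and all of $Q$. Therefore all such features with a weak parent can be improved simultaneously. The normalizing factors in (9) agree up to $1+o(1)$. By optimality, there are only $O(\sigma|Q|)$ such features.

Declare these features and $I\cup Q$ exceptional. The remaining features have regular families and no weak parents, which proves the lemma. ∎

### 4.3 Asymptotic Class Posterior

Lemmas 2, 3, 4 and 6 yield the main theorem.

**Theorem 1.** Under Assumptions 1 and 2, let $\hat P$ be the distribution fitted by the exact ANB. For an independent test instance with hidden value $T$, and any classes $c,c'$,

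$$
\frac{(\log_2N)^2}n\,\log\frac{\hat P(c\mid X_1,\dots,X_n)}{\hat P(c'\mid X_1,\dots,X_n)}\ \longrightarrow\ U_{c'}(T)-U_c(T)
$$

in probability. In particular, if $U_c(T)$ almost surely has a unique minimizer $c$, the exact ANB predicts that class w.h.p.

**Proof.** By dominated convergence, it suffices to prove the statement conditionally on $T=t$ for each fixed $t$. Fix training data for which Lemmas 3, 4 and 6 hold.

The log odds are the sum of an $O(\sigma)$ term from the estimated class prior and the terms
$$\Lambda_i=\log\hat\theta(X_i\mid c,X_{S_i})-\log\hat\theta(X_i\mid c',X_{S_i}).$$
Since $|S_i|\le s_+$, every $\Lambda_i$ is $O(\sigma)$. The exceptional features therefore contribute $O(\sigma^2n^{1-\varepsilon})=o(n/\sigma^2)$.

For the other features, Lemmas 2 and 4 give, uniformly in $i$,
$$E_t\Lambda_i=\frac{U_{c'}(t)-U_c(t)+o(1)}{\sigma^2}.$$
Each of these terms depends on at most $s_++1$ test features. Each test feature occurs in at most $n^{4/5}+1$ of them. Terms with no feature in common are independent given $T=t$. The variance of their sum is consequently
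$$O(\sigma^2\cdot n\cdot\sigma n^{4/5})=o(n^2/\sigma^4).$$
Chebyshev's inequality completes the proof. ∎

The true posterior converges to $\pi_cw_c(T)/\sum_{c'}\pi_{c'}w_{c'}(T)$, which gives every class positive probability. The fitted posterior concentrates on one class wherever the minimizer is unique. Thus the ANB's class probabilities are inconsistent there even when its decision is correct.

## 5. Comparison with Exact Learning GBN and Naive Bayes

We now let the class be one more measurement of the hidden variable.

**Assumption 3.** The hidden variable $T$ has a density $w$ of the form (3). Given $T$, all of $X_0,X_1,\dots,X_n$ are independent Bernoulli($T$) variables.

This is the case $w_1\propto tw$, $w_0\propto(1-t)w$ of Assumption 1. The true posterior of class $1$ converges to $T$. The limiting Bayes rule predicts $1$ when $T>1/2$, and its error is $E\min(T,1-T)$.

Given any set of other observed variables, the covariance of two observed variables is the posterior variance of $T$, which is positive. Hence there is no conditional independence, and (S1)–(S3) hold for every $n$ with $G^*$ a complete graph.

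**Theorem 2.** Under Assumptions 2 and 3, the following limits hold in probability.

(a) For the exact ANB,
$$\frac{\sigma^2}n\log\frac{\hat P(1\mid X_1,\dots,X_n)}{\hat P(0\mid X_1,\dots,X_n)}\longrightarrow-\bigl(\log(\sqrt v\,w)\bigr)'(T).$$

(b) For the exact GBN, the fitted posterior of class $1$ converges to $T$. Its error therefore converges to the limiting Bayes error.

**Proof.** (a) Put $p=(\log vw)'$. Then $p_1-p_0=1/v$ and $p_1+p_0=2p+v'/v$. By (4),
$$U_1-U_0=p-\frac{v'}{2v}=\bigl(\log(\sqrt v\,w)\bigr)'.$$
Apply Theorem 1.

(b) Learning the GBN is the problem of Section 4 with a constant class ($r=1$) and $n+1$ features. Lemmas 1, 3 and 4 apply with unchanged proofs. W.h.p., every variable has at most $s_+$ parents, and at most $s_-$ variables have families that are not regular.

The law of the learned graph is invariant under relabeling of the $n+1$ variables, and so is the event just described. On this event, the expected number of children of $X_0$ is at most $s_+$. The probability that $X_0$ belongs to a non-regular family, as child or parent, is $O(\sigma^2/n)$. Thus w.h.p. $X_0$ has at most $\sigma^{9/8}$ children, and all families containing it are regular.

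Condition on such a graph, on training data satisfying Lemma 4, and on $T=t$. Only families containing $X_0$ enter its posterior. Fixing $X_0$ at either value multiplies the bound on $E_t|\mathcal E|$ by at most $1/\min(t,1-t)$. Replacing all estimates by true conditional probabilities therefore changes the log odds by $O(\sigma^{9/8-5/4})=o(1)$ in mean absolute value.

After this replacement, the factor of $X_0$ itself contributes $\log\frac t{1-t}+o_P(1)$. A child $X_i$ with $s_i$ parents contributes $\Delta_{X_i}(k_i)$, where $k_i$ counts the ones among its other parents. By Lemma 1(d), this equals
$$\frac{X_i-t}{s_i\,v(t)}$$
plus a remainder of $L^2$ norm $O(\sigma^{-3/2})$. The remainders sum to $o_P(1)$. The displayed terms are independent and centered, with total variance $O(\sigma^{9/8-2})$. The log odds thus converge to $\log\frac t{1-t}$. ∎

Part (a) says that the ANB predicts $1$ wherever the density of $T$ relative to the Jeffreys density $v^{-1/2}$ is decreasing. For example, let $w$ be the Beta$(a,b)$ density with $a,b>1$. The limiting ANB rule predicts $1$ exactly when
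$$T>\frac{a-1/2}{a+b-1}.$$
Hence the ANB attains the Bayes error in this family if and only if $a=b$. For other densities, it can reverse almost every decision.

**Corollary 1.** For every $\eta>0$, there is a density $w$ in Assumption 3 with the following property. Under Assumption 2 and for all large $N$, naive Bayes and the exact GBN have error probability below $\eta$, whereas the exact ANB has error probability above $1-\eta$.

**Proof.** For $\delta>0$, let
$$w=\frac{v}{Z\,(v+\delta)^2},\qquad Z=\int_0^1\frac{v}{(v+\delta)^2}\,dt.$$
This has the form (3) with $a=b=2$. By monotone convergence, $Z\to\infty$ as $\delta\to0$. Fix $\delta$ with $5/Z<\eta$.

The limiting Bayes error is at most $2Ev(T)\le2/Z$. The exact GBN attains it by Theorem 2(b).

Since $w$ is symmetric about $1/2$, we have $P(X_i=z\mid X_0=z)=\bar p$ for both values of $z$, where $\bar p>1/2$. The naive Bayes estimates converge uniformly in $i$ by Hoeffding's inequality. Its log odds divided by $n$ therefore converge to $(2T-1)\log\frac{\bar p}{1-\bar p}$. Hence it also attains the Bayes error.

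For the ANB, the limit in Theorem 2(a) is
$$-\bigl(\log(\sqrt v\,w)\bigr)'(t)=(2t-1)\,\frac{3\delta-v}{2v(v+\delta)}.$$
Its sign is opposite to that of $2t-1$ wherever $v>3\delta$. The set $\{v\le3\delta\}$ has length at most $12\delta$, and $w\le1/(4\delta Z)$. This set thus has probability at most $3/Z$. The lower limit of the ANB's error is at least $1-3/Z-2/Z>1-\eta$. ∎

## 6. Feature Selection

In Corollary 1, every feature belongs to the Markov blanket of the class, so learning that blanket would remove nothing. The Bayes factor step of Section 2.2 also removes nothing. Indeed, Lemma 3(a), applied with $r=1$ and $S=\emptyset$, shows that w.h.p. all its Bayes factors are at most $\exp(-\gamma N/\sigma^2)$. Theorem 2(a) and Corollary 1 therefore hold for the exact ANB with this feature selection step as well.

Nevertheless, the learned network contains an optimal classifier, which is obtained by ignoring most of the Markov blanket.

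**Proposition 1.** Under Assumptions 1 and 2, let $I$ consist of the first $s=\lfloor\sigma/2\rfloor$ features in a topological order of the exact ANB. Then, in probability,
$$\hat P(c\mid X_I)\longrightarrow\frac{\pi_cw_c(T)}{\sum_{c'}\pi_{c'}w_{c'}(T)}.$$
Classification from $X_I$ alone therefore attains the limiting Bayes error.

**Proof.** By Lemma 3, w.h.p. $X_0$ and $X_I$ form a complete subgraph with no outside parents. The product of their EAP estimates telescopes. A configuration with count $B$ receives fitted probability
$$\frac{B+N'/(r2^s)}{N+N'}.$$
By Lemma 1(c), every such count has mean at least $\gamma\sqrt{N/\sigma}$. Apply Chernoff's inequality and a union bound over the $e^{O(\sigma^2)}$ choices of set and configuration. W.h.p., all the fitted probabilities have relative error $o(1)$.

If $X_I$ contains $k$ ones, the true posterior is proportional to $\pi_cEw_c(Y)$, where $Y\sim\mathrm{Beta}(k+1,s-k+1)$. The set $I$ is independent of the test instance, so $k/s\to T$ in probability. The claim follows because each $w_c$ is bounded and continuous. ∎

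Thus the first features in the order supply the correct log odds, which are of constant size. Each later feature adds a bias of order $1/\sigma^2$, and these biases accumulate.

## 7. Conclusions

This paper determined the classifier produced by exact BDeu learning of an ANB when many features measure one hidden variable. Almost every feature receives $\log_2N-3\log_2\log_2N+O(1)$ parents, and the parent sets rarely overlap. The resulting decision compares the curvatures (1) of the class densities. It can be almost always wrong on a distribution for which naive Bayes and the exact GBN are almost always right. Since the exact GBN uses the same score and estimator, the ANB constraint is responsible for that difference.

The results are asymptotic. The constant $\kappa$ is large, and the error terms decrease only as powers of $\log N$. They describe the learning criterion at sizes beyond current exact search, and they do not contradict the benchmark results of Sugahara and Ueno (2021), which involve at most 23 variables.

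Two questions remain for future work.

1. Comparing $n/\sigma^2$ with the true log odds suggests that the curvature rule takes over when $n$ exceeds about $(\log N)^2$. Our proof does not reach that range.
2. We proved consistency of the exact GBN under Assumption 3. It is open for which densities in Assumption 1 it remains consistent.

## Appendix A

This appendix proves Lemma 5. Fix a regular family $(i,S)$ and an exchange $S'=(S\setminus\{j\})\cup\{j'\}$. For one instance, put
$$u=\sum_{l\in S}y_{il},\qquad\zeta=\rho_{i,S'}-\rho_{i,S}.$$
The variables $u$, $\zeta$ and $\rho_{i,S}$ are centered and are $O(\sigma^2)$ in absolute value. Also $Eu^2\le s$.

**Step 1: moments.** Let $k$ count the ones in $S\setminus\{j\}$, and write $v=v(T)$. Then
$$\zeta=(X_{j'}-X_j)\,\omega,\qquad\omega=s\Delta_{X_i}(k)-\frac{X_i-T}{v+1/\sigma}.$$
The variable $\omega$ involves neither $X_j$ nor $X_{j'}$, so $E\zeta^2=2E[v\omega^2]$. By Lemma 1(d),
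$$E\zeta^2\le E\frac C{\sigma v}+4E\Bigl(1-\frac v{v+1/\sigma}\Bigr)^2\le\frac C\sigma E\frac1v=O(1/\sigma).$$
The last expectation is finite because $a_c,b_c>1$.

The Efron–Stein inequality, applied given $(X_0,T,X_i)$, yields $E\rho_{i,S}^2\le\frac s2E\zeta^2=O(1)$.

For $l\in S\setminus\{j\}$, we have $E[\zeta y_{il}]=0$, because $X_{j'}-X_j$ has mean zero given the remaining variables. By the Cauchy–Schwarz inequality,

$$
|E[\zeta u]|=|E[\zeta y_{ij}]|=O(\sigma^{-1/2}). \tag{10}
$$

The bounds on $g_{ij}$ and $R$ in Lemma 5(a) now follow from (B1), with union bounds over $n^2$ pairs and $e^{O(\sigma L)}$ families, respectively.

**Step 2: change of measure.** For $\nu\in\{0,\tau\}$, put $h=e^{\nu u/\sqrt N}$. Let $\mathbb P_\nu$ be the law of the Poisson process of instances, including their hidden values, with intensity $Nh\,dP$. Thus $\mathbb P_0$ is the Poisson model. We have

$$
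h=1+O(\sigma^3/\sqrt N),\qquad E|h-1|\le C\tau\sqrt{s/N}. \tag{11}
$$

For $\nu=\tau$,

$$
\frac{d\mathbb P_\tau}{d\mathbb P_0}=\exp\bigl(\tau M(i,S)-NE(h-1)\bigr),\qquad NE(h-1)\le sL+o(1). \tag{12}
$$

Under $\mathbb P_\tau$, the difference $R(i,S')-R(i,S)$ has mean
$$\sqrt N\,E[\zeta h]=\tau E[\zeta u]+o(1)=o(\tau)$$
by (10). Its variance is $E[\zeta^2h]=O(1/\sigma)$, and its summands are $O(\sigma^2/\sqrt N)$. Therefore (B1) gives

$$
\mathbb P_\tau\bigl(|R(i,S')-R(i,S)|>\tau/10\bigr)\le2e^{-\gamma\sigma L}. \tag{13}
$$

**Step 3: the mean of $W$.** Let $f(B_0,B_1)$ be the contribution of one cell to $Score-LL$. Increasing $B_z$ by one changes $f$ by
$$\log\frac{\alpha+B_z}{2\alpha+B}-\log P(z\mid\text{cell}).$$
The derivative of $Ef$ with respect to the Poisson mean of $B_z$ is the expectation of this increment.

Let $\lambda_z'$ be the means under $\mathbb P_\nu$. By (7), (8) and (11), the derivative is $O(\sigma^{-5/2})$ along the segment from $(\lambda_0,\lambda_1)$ to $(\lambda_0',\lambda_1')$. Furthermore,
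$$\sum_{\text{cells},\,z}|\lambda_z'-\lambda_z|\le NE|h-1|\le C\tau\sqrt{sN}.$$
Since $W$ has mean zero under $\mathbb P_0$, its mean under $\mathbb P_\tau$ is $O(\tau/\sigma)$.

**Step 4: the fluctuation of $W$.** Put $\lambda'=\lambda_0'+\lambda_1'$. Define $LL'$ and $\tilde f$ like $LL$ and $f$, but with cell probabilities $\lambda_z'/\lambda'$. Let
$$D_z=B_z\log(B_z/\lambda_z')-B_z+\lambda_z',\qquad
f_*=\log\alpha-\tfrac12\log(\lambda_0'\lambda_1'/\lambda').$$
We claim that

$$
|\tilde f-f_*|\le C(1+D_0+D_1). \tag{14}
$$

The quantity $\Xi=\sum_zB_z\log\frac{B_z/B}{\lambda_z'/\lambda'}$, taken as zero in an empty cell, lies in $[0,D_0+D_1]$. For $B_z\ge1$, we have
$$|\log(B_z/\lambda_z')|\le C(1+D_z).$$
This holds because $D_z\ge\gamma\lambda_z'$ when $B_z<\lambda_z'/2$, and $D_z\ge\gamma B_z$ when $B_z>2\lambda_z'$. Also $\alpha\log N\to0$.

If $B_0,B_1\ge1$, Stirling's formula gives
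$$\tilde f=\log\alpha-\tfrac12\log\frac{B_0B_1}B+\Xi+O(1+\alpha\log B),$$
and (14) follows. If some $B_z=0$, then $\tilde f=\Xi+O(1+\alpha\log(B+1))$. In that case $|f_*|\le C\sigma\le C\lambda_z'=CD_z$, so (14) holds again.

Chernoff's inequality gives $\mathbb P_\nu(D_z>x)\le2e^{-x}$. Thus (B2) applies to $Score-LL'$, which is a sum over $q\asymp N/\sigma^3$ independent cells. By (11), the difference $LL'-LL$ is a Poisson sum of terms of size $O(\sigma^3/\sqrt N)$, to which (B1) applies. Together these bounds give

$$
\mathbb P_\nu\bigl(|W-\mathbb E_\nu W|>x\bigr)\le4e^{-\gamma\sigma x^2}\qquad(\tau/20\le x\le\sigma^2). \tag{15}
$$

Take $\nu=0$ and $x=\sqrt{\sigma L}$. A union bound and the transfer to sample size $N$ complete the proof of Lemma 5(a).

**Step 5: the union bound for (b).** Let $\mathcal B$ be the event that $|W(i,S)|>\tau/10$ or $|R(i,S')-R(i,S)|>\tau/10$. By (13), Step 3 and (15),
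$$\mathbb P_\tau(\mathcal B)\le6e^{-\gamma_0sL},$$
where $\gamma_0>0$ depends only on the model and $N'$. Equation (12) then gives
$$\mathbb P_0\bigl(\mathcal B,\ M(i,S)\ge(1-3\varepsilon)s\tau\bigr)\le C\exp\{-(1-6\varepsilon+\gamma_0)sL\}.$$

Choose $\varepsilon=\min(\gamma_0/12,1/200)$. There are $O(1)$ regular sizes, and at most $n^{s+3}$ choices of $(i,S,j,j')$ for each size. After transfer to sample size $N$, the total failure probability is at most
$$C\sqrt N\,n^3\,e^{-\gamma_0s_-L/2}.$$
This tends to zero because $s_-\sim\log_2N$ and $L\to\infty$. ∎
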